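\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Convexity in mixture importance sampling\\ by expanding one square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture importance sampling with control variates has two tuning
parameters: the mixture probabilities and the regression coefficients.
Its variance is jointly convex in them \citep{he}. The existing proof
rests on the joint convexity of $y^2/z$, a fact equivalent to the theorem.
We prove the theorem from the definition of variance by expanding one
square, with no derivatives and no results about convex functions. The
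expansion gives the exact gap in the convexity inequality. After a
rescaling it also gives the regret bounds of He and Owen, and their bound
on the cost of keeping the mixture probabilities away from zero.
\end{abstract}

\section{Introduction}

Importance sampling estimates an expectation under a density $p$ from
points drawn from some other density. When no single proposal can be
trusted, one draws from a mixture of $q_1,\dots,q_J$ with probabilities
$\alpha_1,\dots,\alpha_J$. The proposals can then serve a second time, as
control variates with a coefficient vector $\beta$ \citep{owen}.

\citet[Theorem 4]{he} show that the resulting variance is jointly convex
in $(\alpha,\beta)$. This is their central result, because it makes the
choice of both vectors a convex program. They convert the variance to a
mean square, recognize its integrand as $y^2/z$ composed with an affine
map, and quote the joint convexity of $y^2/z$. The quoted fact carries the
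whole inequality. \citet[Section 3.1.5]{boyd} verify it by computing a
Hessian, showing that it is positive semi-definite, and applying the
second order criterion for convexity.

There is a more direct reason for the theorem. Toss a coin to decide which
of two unbiased samplers will supply the next observation. That procedure
has the average of their two variances. Now forget the toss, replacing the
output by its conditional mean given the sampled point. What remains is
exactly the sampler with the averaged parameters, and forgetting cannot
increase variance. Written out, this argument is the expansion of one
square, and it needs no theory of conditioning either.

Section~\ref{sec:notation} defines the estimator. Section~\ref{sec:main}
states the convexity theorem and the regret bounds. Section~\ref{sec:alpha}
treats the choice of $\alpha$. Section~\ref{sec:examples} gives two small
examples, and Section~\ref{sec:discussion} compares the argument with
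earlier work. The complete proof of the convexity theorem is in
Section~\ref{pf:convex}, which can be read with only the notation of
Section~\ref{sec:notation}.

\section{Importance sampling and control variates}\label{sec:notation}

We want $\mu=\int f(\bsx)p(\bsx)\rd\bsx$, where $p$ is a probability
density and $fp$ is integrable. A vector $h$ of control variates has known
mean $\theta=\int hp\rd\bsx\in\real^K$. Let $S$ be the simplex of
probability vectors in $\real^J$ and let $S^0$ be the set of those with all
entries positive. For densities $q_1,\dots,q_J$, put
\[
q_\alpha=\sum_{j=1}^J\alpha_jq_j
\quad\text{and}\quad
g_\beta=\bigl[f-\beta^\tran(h-\theta)\bigr]p .
\]
The estimator, based on independent $\bsx_i\sim q_\alpha$, is
\[
\hat\mu_{\alpha,\beta}
=\frac1n\sum_{i=1}^n\frac{g_\beta(\bsx_i)}{q_\alpha(\bsx_i)}.
\]

All the $q_\alpha$ with $\alpha\in S^0$ are positive on the same set $D$.
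From here on, functions and integrals are taken on $D$, and null sets are
ignored. As in \citet{he}, the estimator is taken to be unbiased:
$\int_Dg_\beta\rd\bsx=\mu$ for all $\beta$. This holds whenever $D$ contains
$\{p>0\}$, and in particular under their support conditions.
Section~\ref{sec:bias} shows that the theorem can fail without it.

The error of one observation is $e_{\alpha,\beta}=g_\beta/q_\alpha-\mu$.
Thus
\begin{equation}\label{eq:affine}
q_\alpha e_{\alpha,\beta}=g_\beta-\mu q_\alpha ,
\end{equation}
and by the definition of variance,
\begin{equation}\label{eq:var}
\sigma^2_{\alpha,\beta}\equiv n\var(\hat\mu_{\alpha,\beta})
=\int q_\alpha e_{\alpha,\beta}^2\rd\bsx\in[0,\infty].
\end{equation}

\section{Convexity and regret bounds}\label{sec:main}

We state the convexity result first, because its proof is reused for the
regret bounds.

\subsection{Convexity}

\begin{theorem}\label{thm:convex}
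The variance $\sigma^2_{\alpha,\beta}$ is jointly convex on
$S^0\times\real^K$. More precisely, let
$(\alpha,\beta)=\sum_k\lambda_k(\alpha^{(k)},\beta^{(k)})$ be a finite
convex combination of points of that set. Let $Q_k$, $e_k$ and $\sigma_k^2$
be the sampling density, error and variance at
$(\alpha^{(k)},\beta^{(k)})$, and let $Q$, $e$ and $\sigma^2$ be those at
$(\alpha,\beta)$. Then
\begin{equation}\label{eq:gap}
\sum_k\lambda_k\sigma_k^2
=\sigma^2+\sum_k\lambda_k\int Q_k(e_k-e)^2\rd\bsx\ \ge\ \sigma^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{pf:convex}.
\end{proof}

Taking $K=J$ and $h_j=q_j/p$ gives Theorem 4 of \citet{he}. Fixing
$\beta=0$ gives their Theorem 3. The variances need not be finite and the
control variates need not be linearly independent.

\subsection{Regret bounds}\label{sec:regret}

For the regret bounds we take $D=\{p>0\}$, as the support conditions of
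\citet{he} imply, and $h_j=q_j/p$ for $j=1,\dots,J$. Then $\theta=\one$ and
\[
g_\beta=fp-\sum_j\beta_j(q_j-p).
\]

We need to allow $\alpha$ on the boundary of $S$. Call $(\alpha,\beta)$
\emph{valid} if $g_\beta=0$ wherever $q_\alpha=0$, and set
$e_{\alpha,\beta}=0$ at such points. A valid pair gives an unbiased
estimator and satisfies \eqref{eq:affine} and~\eqref{eq:var}. If
$q_\alpha>0$ on $D$, then every $\beta$ is valid.

The estimator of \citet{owen} is
\[
\tilde\mu_{\alpha,\beta}=\frac1n\sum_{i=1}^n
\frac{f(\bsx_i)p(\bsx_i)-\sum_j\beta_jq_j(\bsx_i)}{q_\alpha(\bsx_i)}
+\one^\tran\beta .
\]
It is unchanged when a multiple of $\alpha$ is added to $\beta$, so we may
assume $\one^\tran\beta=0$, and then it equals $\hat\mu_{\alpha,\beta}$.
This reduction is that of \citet[Lemma 1]{he}. It lets us treat both
estimators at once. Take $B=\real^J$ for $\hat\mu$, or
$B=\{\beta\mid\one^\tran\beta=0\}$ for $\tilde\mu$, and define
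\[
v(\alpha)=\inf\{\sigma^2_{\alpha,\beta}\mid
\beta\in B,\ (\alpha,\beta)\text{ valid}\}.
\]
We use the conventions $\inf\emptyset=1/0=\infty$ and
$1/\infty=0\cdot\infty=0$.

\begin{theorem}\label{thm:precision}
For either choice of $B$, the precision $1/v(\alpha)$ is concave on~$S$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:precision}.
\end{proof}

Let $v_j$ be the value of $v$ at vertex $j$ of $S$, where every observation
comes from $q_j$.

\begin{corollary}\label{cor:regret}
For every $\alpha\in S$,
\[
v(\alpha)\le\Bigl(\sum_{j:\alpha_j>0}\frac{\alpha_j}{v_j}\Bigr)^{-1}
\le\min_{j:\alpha_j>0}\frac{v_j}{\alpha_j}.
\]
\end{corollary}
\begin{proof}
Write $\alpha$ as a convex combination of the vertices and apply
Theorem~\ref{thm:precision}. Then keep only the largest term of the sum.
\end{proof}

The bound by $\min_jv_j/\alpha_j$ gives Corollaries 1 and 2 of \citet{he}.
If $q_j>0$ wherever $fp\ne0$, then the choice $\beta=0$ shows that $v_j$ is
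at most the variance $\sigma^2_{q_j}$ of plain importance sampling from
$q_j$. Their Theorems 1 and 2 follow. The first of these is due to
\citet{owen}.

\section{Choosing $\alpha$}\label{sec:alpha}

In practice one draws a pilot sample from $q_{\alpha'}$, for some
$\alpha'\in S^0$, and minimizes
\[
\frac1n\sum_{i=1}^n
\frac{g_\beta(\bsx_i)^2}{q_\alpha(\bsx_i)q_{\alpha'}(\bsx_i)}.
\]
The identity~\eqref{eq:square} behind Theorem~\ref{thm:convex} holds at each
$\bsx$, with any constant in place of $\mu$. Using the constant $0$ and
summing over the pilot points with weights $1/(nq_{\alpha'}(\bsx_i))$ shows
that this criterion is jointly convex too.

For safety one may also require every $\alpha_j$ to be at least $\epsilon$.
Theorem~\ref{thm:precision} bounds what this costs.

\begin{corollary}\label{cor:floor}
In the setting of Section~\ref{sec:regret}, let $\alpha\in S$,
$0<\epsilon<1/J$ and $M=\#\{j\mid\alpha_j<\epsilon\}$. There is a
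$\delta\in S$ with $\min_j\delta_j\ge\epsilon$ and
\[
v(\delta)\le\eta\,v(\alpha),\quad\text{where}\quad
\eta=\frac{1-\epsilon(J-M)}{1-\epsilon J}.
\]
\end{corollary}
\begin{proof}
See Section~\ref{pf:floor}.
\end{proof}

This implies Theorem 5 of \citet{he}. That theorem is stated with the
larger factor $1+\eta$, although $\eta$ is the factor appearing in its
proof.

\section{Examples}\label{sec:examples}

In both examples $q_1$ and $q_2$ are uniform on $[0,1)$ and $[1,2)$
respectively, $f=0$, $h_j=q_j/p$ and $\alpha=(z,1-z)$.

\subsection{The quadratic-over-linear function}

Let $p$ be uniform on $[0,2)$ and $\beta=(y,-y)$. Then
$g_\beta=y(q_2-q_1)$ and
\[
\sigma^2_{\alpha,\beta}=\frac{y^2}{z}+\frac{y^2}{1-z}=\frac{y^2}{z(1-z)}.
\]
Replace $(y,z)$ by $(ty,tz)$, divide by $t$, and let $t\downarrow0$. These
operations preserve convexity and their result is $y^2/z$. So the fact
quoted in the original proof is a limiting case of the theorem it is used
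to prove.

\subsection{A biased estimator}\label{sec:bias}

Let $p$ be uniform on $[0,3)$, so that the proposals miss part of its
support, and let $\beta=(-2z,-z)$. Then $g_\beta=z$ on $[0,1)$ and
$g_\beta=0$ on $[1,2)$. One observation equals $1$ with probability $z$ and
$0$ otherwise. Its variance $z(1-z)$ is strictly concave along this line
segment of pairs $(\alpha,\beta)$. Unbiasedness therefore cannot be dropped
from Theorem~\ref{thm:convex}.

\section{Discussion}\label{sec:discussion}

The proof in \citet{he} is already brief once its quoted input is granted.
The saving here is in what the reader must know or check. In about the same
space, Section~\ref{pf:convex} proves everything, without the mean square
formula, the Hessian, the second order criterion or the rule for affine
composition. It also ends in an equality. The regret bounds, which
\citet{he} prove separately from convexity, come from the same square.

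The later treatments known to us do not shorten the original argument.
\citet{demange} quote convexity in $\alpha$ and extend it to several
integrands. \citet[proof of Theorem 1]{henderson} obtain joint convexity
over a nonparametric class of proposals by noting that $y^2/z$ is the
perspective of $y^2$ and invoking the convexity of perspectives.

The ingredients of our proof are classical, and we claim no new inequality
in it. Equation~\eqref{eq:square} is the decomposition of a weighted sum of
squares about its mean. In terms of the coin toss, $\lambda_kQ_k/Q$ is the
posterior probability of outcome $k$, and \eqref{eq:gap} is the
Rao--Blackwell identity \citep{blackwell}. The same weights appear in the
proof of the log sum inequality \citep[Section 2.7]{cover} and in the
direct proof that perspectives are convex. Conditioning away a mixture
label is also familiar in importance sampling; see \citet{douc}. Here the
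label selects an entire sampler, with its own $\alpha$ and $\beta$.

Theorem~\ref{thm:precision} has precedents as well. Shifting $\beta$ by a
multiple of $\mu$ to compensate for a change of proposal is the device of
\citet{owen}. Concavity of a reciprocal variance is standard in optimal
design \citep{pukelsheim}. The harmonic bound in Corollary~\ref{cor:regret}
is what inverse variance weighting of $J$ separate estimators would attain.
For stratified sampling, a bound of that kind is implicit in
\citet{konda}, who find the optimal multiple importance sampling weights
and relate them to control variates.

\section{Proofs}

None of these proofs depends on a cited result.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{pf:convex}

Both $q_\alpha$ and $q_\alpha e_{\alpha,\beta}=g_\beta-\mu q_\alpha$ are
affine in $(\alpha,\beta)$, so
\begin{equation}\label{eq:means}
\sum_k\lambda_kQ_k=Q\quad\text{and}\quad\sum_k\lambda_kQ_ke_k=Qe .
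\end{equation}
Square $e_k=e+(e_k-e)$ and sum with weights $\lambda_kQ_k$.
By~\eqref{eq:means} the cross term is $2e(Qe-Qe)=0$, leaving
\begin{equation}\label{eq:square}
\sum_k\lambda_kQ_ke_k^2=Qe^2+\sum_k\lambda_kQ_k(e_k-e)^2 .
\end{equation}
Every term is nonnegative, and integrating gives~\eqref{eq:gap}. $\Box$

\subsection{Proof of Theorem~\ref{thm:precision}}\label{pf:precision}

We repeat the last proof with each error rescaled in inverse proportion to
its variance. Since
\begin{equation}\label{eq:shift}
g_\beta-\mu q_\alpha=(f-\mu)p-\sum_j(\beta_j+\mu\alpha_j)(q_j-p),
\end{equation}
the left side is an affine function of the single vector $\beta+\mu\alpha$.

Let $\alpha=\sum_k\lambda_k\alpha^{(k)}$ be a finite convex combination in
$S$ with all $\lambda_k>0$, and put $Q=q_\alpha$ and
$Q_k=q_{\alpha^{(k)}}$. Let $A=\{k\mid v(\alpha^{(k)})<\infty\}$. If $A$ is
empty there is nothing to prove. For each $k\in A$ choose a finite
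$s_k>v(\alpha^{(k)})$ and a $\beta^{(k)}\in B$ such that
$(\alpha^{(k)},\beta^{(k)})$ is valid and has variance at most $s_k$. Call
its error $e_k$. Define
\[
T=\sum_{k\in A}\frac{\lambda_k}{s_k},\qquad
c_k=\frac1{Ts_k},\qquad
\beta=\sum_{k\in A}\lambda_kc_k\bigl(\beta^{(k)}+\mu\alpha^{(k)}\bigr)
-\mu\alpha .
\]
Then $\sum_{k\in A}\lambda_kc_k=1$. Hence
$\one^\tran\beta=\sum_{k\in A}\lambda_kc_k\one^\tran\beta^{(k)}$, and so
$\beta\in B$.

Put $u_k=c_ke_k$ for $k\in A$ and $u_k=0$ otherwise. By~\eqref{eq:shift}
and~\eqref{eq:affine},
\[
g_\beta-\mu Q=\sum_k\lambda_kQ_ku_k .
\]
Where $Q=0$, every $Q_k$ vanishes and therefore so does $g_\beta$. Thus
$(\alpha,\beta)$ is valid, and \eqref{eq:means} holds for
$e=e_{\alpha,\beta}$ with $u_k$ in place of $e_k$.
Equation~\eqref{eq:square} used nothing else, so
\[
v(\alpha)\le\int Qe^2\rd\bsx
\le\sum_k\lambda_k\int Q_ku_k^2\rd\bsx
\le\sum_{k\in A}\lambda_kc_k^2s_k=\frac1T .
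\]
Letting $s_k\downarrow v(\alpha^{(k)})$ gives
$1/v(\alpha)\ge\sum_k\lambda_k/v(\alpha^{(k)})$. $\Box$

\subsection{Proof of Corollary~\ref{cor:floor}}\label{pf:floor}

If $M=0$, take $\delta=\alpha$. Otherwise use the vector $\omega\in S$
chosen by \citet{he}, with $\omega_j=\epsilon$ when $\alpha_j\ge\epsilon$
and $\omega_j=(1-\epsilon(J-M))/M$ when $\alpha_j<\epsilon$. Put
$\lambda=1/\eta\in(0,1)$ and $\delta=\lambda\alpha+(1-\lambda)\omega$.

If $\alpha_j\ge\epsilon$, then $\delta_j$ is an average of two numbers that
are at least $\epsilon$. If $\alpha_j<\epsilon$, then
$\delta_j\ge(1-\lambda)\omega_j=\epsilon$, because
$1-\lambda=M\epsilon/(1-\epsilon(J-M))$. Finally,
Theorem~\ref{thm:precision} gives
\[
\frac1{v(\delta)}\ge\frac{\lambda}{v(\alpha)}+\frac{1-\lambda}{v(\omega)}
\ge\frac1{\eta\,v(\alpha)}.\quad\Box
\]

\end{document}
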